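# The estimation stage of Krylov-proportionate adaptive filters: Exact analysis for long filters with white Gaussian regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

A Krylov-proportionate filter estimates its basis from an initial block of samples while an ordinary adaptive filter runs. We ask whether the deviation left by this initial filter is sparse in the resulting basis, and whether running it helps at all. We let the filter length $M$ grow with a block length proportional to $M$. We assume independent white Gaussian regressors, a Gaussian unknown system, i.i.d. noise with finite moments and a finite limiting learning curve. We express the inner products of the deviation with the Krylov vectors through Poisson probabilities, and show that an explicit positive part of its energy, the floor, is missed by every set of $o(M)$ basis vectors. If the initial filter is the normalized least mean square (NLMS) filter, or if the noise is Gaussian, then discarding it and starting from zero gives a strictly lower floor. For the normalized least mean fourth (NLMF) filter, adaptation raises the floor at every step size if the fourth cumulant of the noise is nonnegative, and lowers it at small step sizes if the cumulant is negative. One additional basis vector gives a floor no higher than that of either start. Finally, two reduced-complexity algorithms cannot go below their floors on average over $o(M)$ iterations, and attain them with a suitably vanishing step size.

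*Keywords:* Krylov subspace; NLMF; Proportionate update; Warm start; Transient analysis

## 1. Introduction

Proportionate algorithms identify sparse systems quickly by assigning larger step sizes to larger coefficients [2,3]. In [4], Yukawa extends them to dispersive systems by showing that, for nearly white input, the unknown system $\mathbf w_o$ is sparse in an orthonormal Krylov basis $\mathbf Q$. This gives the Krylov-proportionate NLMS (KPNLMS) algorithm. In [1], Sayin, Yilmaz, Demir and Kozat combine this basis with the mean-fourth error objective [5] and obtain the KPNLMF algorithm and its variants. The basis has to be estimated from the first $T$ samples. They propose to run the NLMF algorithm during that time [1, Section 4], so that the proportionate stage starts from an adapted vector $\mathbf w$.

This warm start appears to cost nothing. However, the method rests on the sparsity of $\mathbf Q^T\mathbf w_o$, whereas the vector that remains to be learned is $\mathbf Q^T(\mathbf w_o-\mathbf w)$. The iterate $\mathbf w$ depends on the order of the samples, and $\mathbf Q$ does not. Hence, we ask: *is the remaining deviation sparse, and should the filter adapt while its basis is being estimated?*

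The analysis in [1] is validated with the true statistics, and errors in the statistics are considered for reduced-rank filters in [6]. The two objects in our question are well understood separately. Learning curves with error nonlinearities are derived in [7], and their high-dimensional limits are justified in [8]. Krylov methods on sample covariance matrices are analyzed in [9]. Recently, Lu, Goodhill and Hu [10] have shown that the best estimator in the sample Krylov subspace approaches the best spectral estimator, geometrically fast when the latter is analytic. In our model that estimator is ridge regression, which is asymptotically minimax in Gaussian noise [11]. These results describe the start from zero. Our question requires the *joint* behavior of an adaptive filter and a Krylov basis built from the same samples, which to our knowledge has not been determined.

Under the assumptions of Section 2, our contributions are as follows. (1) We compute this joint behavior for a general increasing error nonlinearity. (2) We obtain the energy of the deviation outside the leading Krylov directions, with a positive lower bound valid for every nonlinearity and noise law. (3) We show that a warm start can improve on the limiting floor of the start from zero, for some nonlinearity, if and only if the noise is non-Gaussian. We also give a basis whose floor is never worse than that of either start. (4) We prove that no $o(M)$ basis vectors capture the remaining energy. (5) We show that the floors govern the adaptation after the switch.

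Section 2 gives the model, and Section 3 describes the sample Krylov subspace. We analyze the estimation stage in Section 4, the sparsity of the deviation in Section 5 and the subsequent adaptation in Section 6. Sections 7 and 8 contain numerical values and conclusions. Each theorem is stated after the derivation that proves it.

*Notation:* Vectors and matrices are boldface, and $\|\cdot\|$ is the Euclidean or operator norm. For random quantities, $\to$ denotes convergence in probability as $M\to\infty$. The *iterated limit* takes $M\to\infty$ first and then $\lambda\to\infty$. The positive constants $c,C$ do not depend on $M$ and may change between lines.

## 2. System description

We observe $d_t=\mathbf w_o^T\mathbf x_t+v_t$. The error is $e_t=d_t-\mathbf w_t^T\mathbf x_t$ and the deviation is $\tilde{\mathbf w}_t=\mathbf w_o-\mathbf w_t$. During the estimation stage,

$$\mathbf w_{t+1}=\mathbf w_t+\mu\frac{f(e_t)\,\mathbf x_t}{\|\mathbf x_t\|^2+\epsilon},\qquad \mathbf w_1=\mathbf 0,\quad t=1,\dots,T,\tag{1}$$

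with fixed $\mu,\epsilon>0$. We write $\mathbf w=\mathbf w_{T+1}$ and $\tilde{\mathbf w}=\mathbf w_o-\mathbf w$. The mixed-norm nonlinearity

$$f(e)=\delta e+2(1-\delta)e^3,\qquad 0\le\delta\le1,\tag{2}$$

includes NLMS ($\delta=1$) and NLMF ($\delta=0$).

**Assumption 1.** The regressors $\mathbf x_t\sim N(\mathbf 0,\mathbf I_M)$, the system $\mathbf w_o\sim N(\mathbf 0,\mathbf I_M/M)$ and the noise samples are all independent. The $v_t$ have a fixed law with mean zero, variance $\sigma^2>0$ and finite moments. Moreover, $T/M\to\alpha\in(0,\infty)$.

**Assumption 2.** The function $f$ is continuously differentiable, nondecreasing and nonconstant, and $f'$ has at most polynomial growth.

For $\xi>0$, let $e=\sqrt\xi\,N+v$, where $N$ is standard normal and independent of $v$. We define

$$h_G(\xi)=E[f'(e)],\qquad h_U(\xi)=E[f^2(e)],\qquad h_V(\xi)=E[vf(e)].$$

These functions are smooth, and $h_G>0$. The first two are those of [7].

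**Assumption 3.** The solution of

$$\xi'(\tau)=-2\mu h_G(\xi)\,\xi+\mu^2h_U(\xi),\qquad \xi(0)=1,\tag{3}$$

is finite on $[0,\alpha]$.

This holds for all $\mu$ if $f$ is Lipschitz, and for small $\mu$ in general. The solution is positive. Inside integrals over $\tau$, the functions $h_G,h_U,h_V$ are evaluated at $\xi(\tau)$.

Let $\mathbf X$ have rows $\mathbf x_1^T,\dots,\mathbf x_T^T$, and stack the outputs and the noise in $\mathbf d$ and $\mathbf v$. We set

$$\hat{\mathbf R}=\mathbf X^T\mathbf X/M,\qquad \hat{\mathbf p}=\mathbf X^T\mathbf d/M,\qquad \mathcal K_\lambda=\operatorname{span}\{\hat{\mathbf p},\hat{\mathbf R}\hat{\mathbf p},\dots,\hat{\mathbf R}^{\lambda-1}\hat{\mathbf p}\}.$$

The orthogonal matrix $\mathbf Q$ results from orthonormalizing the Krylov vectors, followed if necessary by the standard basis vectors. Let $\mathbf P_\lambda$ project onto $\mathcal K_\lambda$, and let $\mathbf P_\lambda^\perp=\mathbf I-\mathbf P_\lambda$.

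The reduced-complexity algorithms of [1] accelerate only $\lambda$ directions. We therefore study three *floors*:

$$F_\lambda=\lim_M\|\mathbf P_\lambda^\perp\tilde{\mathbf w}\|^2,\qquad F_\lambda^0=\lim_M\|\mathbf P_\lambda^\perp\mathbf w_o\|^2,\qquad F_\lambda^+=\lim_M\min_{a\in\mathbb R}\|\mathbf P_\lambda^\perp(\mathbf w_o-a\mathbf w)\|^2.$$

They belong to the *warm start*, to the *cold start* from zero, and to the warm start with the accelerated subspace *augmented* to $\mathcal K_\lambda+\operatorname{span}\{\mathbf w\}$. Their limits as $\lambda\to\infty$ carry the subscript $\infty$.

We next construct a convenient basis of $\mathcal K_\lambda$.

## 3. Projection onto the sample Krylov subspace

For $z>0$, let $\boldsymbol\Gamma_z=(\hat{\mathbf R}+z\mathbf I)^{-1}$. We use the following standard facts [12]. The spectrum of $\hat{\mathbf R}$ follows the Marchenko–Pastur law, $\|\hat{\mathbf R}\|\to(1+\sqrt\alpha)^2$, and $\operatorname{Tr}\{\boldsymbol\Gamma_z\}/M\to m$, where $m>0$ solves $1/m=z+\alpha/(1+m)$. In terms of $\theta=m/(1+m)$,

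$$z=(1-\theta)(1-\alpha\theta)/\theta,\qquad 0<\theta<\min\{1,1/\alpha\}.$$

The ridge estimate is $\mathbf r_\theta=\boldsymbol\Gamma_z\hat{\mathbf p}$, and its error is

$$\mathbf y_\theta=\mathbf w_o-\mathbf r_\theta=z\boldsymbol\Gamma_z\mathbf w_o-\boldsymbol\Gamma_z\mathbf X^T\mathbf v/M,\qquad \mathbf y_0=\mathbf w_o.$$

Given $\mathbf X$, the product $\mathbf y_\theta^T\mathbf y_{\theta'}$ has variance $O_P(1/M)$ and mean $\operatorname{Tr}\{\boldsymbol\Gamma_z(zz'\mathbf I+\sigma^2\hat{\mathbf R})\boldsymbol\Gamma_{z'}\}/M$. The resolvent identity then gives

$$\mathbf y_\theta^T\mathbf y_{\theta'}\to\frac{(1-\alpha\theta)(1-\alpha\theta')+\sigma^2\alpha\theta\theta'}{1-\alpha\theta\theta'},\tag{4}$$

including the case $\theta'=0$. We expand

$$\mathbf r_\theta=\theta\big[(1-\theta)(1-\alpha\theta)\mathbf I+\theta\hat{\mathbf R}\big]^{-1}\hat{\mathbf p}=\sum_{n\ge1}(\sqrt\alpha\,\theta)^n\,\mathbf b_n.\tag{5}$$

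Here $\mathbf b_n$ is a polynomial of exact degree $n-1$ in $\hat{\mathbf R}$ applied to $\hat{\mathbf p}$, so $\mathbf b_1,\dots,\mathbf b_\lambda$ span $\mathcal K_\lambda$. With probability tending to one, (5) is bounded on a fixed complex disc. By Vitali's theorem, applied along almost surely convergent subsequences, we may compare Taylor coefficients in limits such as (4).

Let $\beta=1+\alpha+\sigma^2$. By (4),

$$\mathbf w_o^T\mathbf r_\theta\to\alpha\theta,\qquad \mathbf r_\theta^T\mathbf r_{\theta'}\to(\beta-\alpha\theta-\alpha\theta')\frac{\alpha\theta\theta'}{1-\alpha\theta\theta'}.$$

Hence,

$$\mathbf w_o^T\mathbf b_n\to\sqrt\alpha\,1_{\{n=1\}},\qquad \mathbf b_i^T\mathbf b_j\to J_{ij},\tag{6}$$

where $\mathbf J$ is tridiagonal with diagonal entries $\beta$ and off-diagonal entries $-\sqrt\alpha$. Its leading $\lambda\times\lambda$ block $\mathbf J_\lambda$ has eigenvalues at least $\beta-2\sqrt\alpha\ge\sigma^2$.

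Let $\theta_*$ be the smaller root of $1-\beta\theta+\alpha\theta^2$, which corresponds to $z=\sigma^2$. We set $\rho=\sqrt\alpha\,\theta_*<1$ and $\xi_*=1-\alpha\theta_*$, and write $\mathbf r_*,\mathbf y_*$ for $\mathbf r_{\theta_*},\mathbf y_{\theta_*}$. By (4), $\mathbf y_*^T\mathbf r_\theta\to0$ for every $\theta$. Therefore,

$$\mathbf P_\lambda\mathbf y_*\to\mathbf 0,\qquad\|\mathbf y_*\|^2\to\xi_*,\qquad\|\mathbf r_*\|^2\to\sqrt\alpha\rho .\tag{7}$$

The matrix $\mathbf J$ maps $(\rho^n)_{n\ge1}$ to $(\sqrt\alpha,0,0,\dots)$. Expanding the squared norm with (6) and (7) shows that, in the iterated limit,

$$\Big\|\mathbf r_*-\sum_{n\le\lambda}\rho^n\mathbf b_n\Big\|\to0.\tag{8}$$

Finally, $\det\mathbf J_\lambda=\alpha^{\lambda/2}(\rho^{-\lambda-1}-\rho^{\lambda+1})/(\rho^{-1}-\rho)$, so

$$F_\lambda^0=1-\alpha(\mathbf J_\lambda^{-1})_{11}=\xi_*+(1-\xi_*)\frac{(1-\rho^2)\rho^{2\lambda}}{1-\rho^{2\lambda+2}}.\tag{9}$$

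**Remark 3.1.** The number $\xi_*$ is the optimal ridge risk of [11], and (9) is an explicit instance of the geometric approximation in [10]. The cold start thus serves as our known benchmark.

In the next section, we locate $\mathbf w$ relative to this basis.

## 4. Performance analysis of the estimation stage

### 4.1. Transient analysis

Choose a compact interval $\mathcal I\subset(0,\infty)$ whose interior contains the range of $\xi$. Let $\chi_t$ indicate that $\|\tilde{\mathbf w}_j\|^2\in\mathcal I$ for all $j\le t$. We first consider the stopped recursion

$$\tilde{\mathbf w}_{t+1}=\tilde{\mathbf w}_t-\frac\mu Mf_t\mathbf x_t,\qquad f_t=\chi_tf(e_t)\frac{M}{\|\mathbf x_t\|^2+\epsilon}.$$

The quantities $\|\tilde{\mathbf w}_t\|$ and $f_t$ have bounded moments, and $f_t-\chi_tf(e_t)\to0$ in every $L^p$, uniformly in $t$. Gaussian integration by parts gives

$$E[f(e_t)\mathbf x_t\mid\tilde{\mathbf w}_t]=h_G(\|\tilde{\mathbf w}_t\|^2)\,\tilde{\mathbf w}_t.\tag{10}$$

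Before stopping, the increment of $\|\tilde{\mathbf w}_t\|^2$ therefore has conditional second moment $O(M^{-2})$. Its conditional mean is $M^{-1}$ times the right side of (3), evaluated at $\|\tilde{\mathbf w}_t\|^2$, plus $o(M^{-1})$. Doob's and Gronwall's inequalities yield $\max_t|\|\tilde{\mathbf w}_t\|^2-\xi(t/M)|\to0$. In particular, the stopping has vanishing probability.

We now fix $\theta$ and track $q_t=\tilde{\mathbf w}_t^T\mathbf y$, where $\mathbf y=\mathbf y_\theta$ uses *all* $T$ samples. Since $\mathbf y$ depends on the future, we use a leave-one-out argument in the manner of [13]. A superscript $(t)$ means that sample $t$ is deleted, with $z$ and the factor $1/M$ unchanged. With $m_t=\mathbf x_t^T\boldsymbol\Gamma_z^{(t)}\mathbf x_t/M$, the Sherman–Morrison formula gives

$$\mathbf y=\mathbf y^{(t)}-\frac{\mathbf x_t^T\mathbf y^{(t)}+v_t}{M(1+m_t)}\,\boldsymbol\Gamma_z^{(t)}\mathbf x_t.\tag{11}$$

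The bound $\|\mathbf y\|\le\|\mathbf w_o\|+\|\mathbf v\|/\sqrt{zM}$ also holds with samples deleted. Hence, each deletion changes $\mathbf y$ by $O(M^{-1/2})$ in every $L^p$. Since $m_t/(1+m_t)\to\theta$, (11) implies

$$q_{t+1}-q_t=-\frac\mu M\big(Z_t+o(1)\big),\qquad Z_t=\chi_tf(e_t)\big[(1-\theta)\mathbf x_t^T\mathbf y^{(t)}-\theta v_t\big],$$

where the error is in $L^1$, uniformly in $t$.

Let $E_t$ integrate over sample $t$ only. None of $\chi_t$, $\tilde{\mathbf w}_t$ and $\mathbf y^{(t)}$ involves that sample. By (10),

$$E_tZ_t=\chi_t\big[(1-\theta)h_G(\|\tilde{\mathbf w}_t\|^2)\,\tilde{\mathbf w}_t^T\mathbf y^{(t)}-\theta h_V(\|\tilde{\mathbf w}_t\|^2)\big].$$

It remains to control $N_t=Z_t-E_tZ_t$. For $j<t$, let $N_j'$ be $N_j$ with $\mathbf y^{(j)}$ replaced by $\mathbf y^{(j,t)}$. Then $N_j'$ does not involve sample $t$, so $E[N_j'N_t]=0$. The vector $\mathbf y^{(j)}-\mathbf y^{(j,t)}$ is independent of $\mathbf x_j$ and has norm $O(M^{-1/2})$ in every $L^p$. Hölder's inequality gives $\|N_j-N_j'\|_{L^2}=O(M^{-1/2})$, and thus $E[N_jN_t]=O(M^{-1/2})$. Consequently, the partial sums of $N_t/M$ vanish uniformly in $L^2$.

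We can now replace $\tilde{\mathbf w}_t^T\mathbf y^{(t)}$ by $q_t$, $\chi_t$ by $1$ and $\|\tilde{\mathbf w}_t\|^2$ by $\xi(t/M)$, with vanishing $L^1$ error. By Gronwall's inequality in $L^1$, $q_t$ follows

$$q'(\tau)=-\mu(1-\theta)h_G\,q+\mu\theta h_V,\qquad q(0)=1-\alpha\theta.\tag{12}$$

To solve (12), we define

$$s(\tau)=\mu\int_0^\tau h_G,\qquad s=s(\alpha),\qquad \Pi_n(a)=e^{-a}a^n/n!,$$

$$p_n=\Pi_n(s),\qquad \pi_n=\sum_{j\ge n}p_j,\qquad\nu_n=\mu\int_0^\alpha h_V\,\Pi_{n-1}(s-s(\tau))\,d\tau .$$

Solving (12) and comparing coefficients with (5), we obtain the following theorem.

**Theorem 1.** *Under Assumptions 1–3, $\|\tilde{\mathbf w}\|^2\to\xi(\alpha)$ and*

$$\tilde{\mathbf w}^T\mathbf y_\theta\to A(\theta)=(1-\alpha\theta)e^{-(1-\theta)s}+\mu\theta\int_0^\alpha h_V\,e^{-(1-\theta)(s-s(\tau))}d\tau.\tag{13}$$

*In particular, $\tilde{\mathbf w}^T\mathbf w_o\to e^{-s}$ and, for each $n\ge1$,*

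$$\tilde{\mathbf w}^T\mathbf b_n\to\omega_n=\alpha^{-n/2}(\alpha p_{n-1}-p_n-\nu_n).\tag{14}$$

### 4.2. Analysis of the floors

By (6) and (14), $F_\lambda=\xi(\alpha)-\boldsymbol\omega_\lambda^T\mathbf J_\lambda^{-1}\boldsymbol\omega_\lambda$, where $\boldsymbol\omega_\lambda=[\omega_1,\dots,\omega_\lambda]^T$. Likewise, $\|\mathbf P_\lambda^\perp\mathbf w\|^2$ has a limit $V_\lambda$, which decreases to some $V$. Let $H=\lim\mathbf w^T\mathbf y_*$. By (7) and (8), $\mathbf P_\lambda^\perp\mathbf w_o-\mathbf y_*$ vanishes in the iterated limit. In that limit,

$$\|\mathbf P_\lambda^\perp(\mathbf w_o-a\mathbf w)\|^2\to\xi_*-2aH+a^2V.\tag{15}$$

To evaluate $H$, we introduce

$$\Delta(\tau)=\sigma^2h_G(\xi(\tau))-h_V(\xi(\tau)).$$

Substituting $h_V=\sigma^2h_G-\Delta$ into (13) gives

$$1-\alpha\theta-A(\theta)=(1-\beta\theta+\alpha\theta^2)\frac{1-e^{-(1-\theta)s}}{1-\theta}+\mu\theta\int_0^\alpha\Delta\,e^{-(1-\theta)(s-s(\tau))}d\tau .$$

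The left side is the limit of $\mathbf w^T\mathbf y_\theta$, and the first term on the right vanishes at $\theta_*$. Hence,

$$H=\mu\theta_*\int_0^\alpha\Delta(\tau)\,e^{-(1-\theta_*)(s-s(\tau))}d\tau.\tag{16}$$

Next, we bound $V$ from below. In $\ell^2\oplus\ell^2$, consider

$$Y_\theta=\big((1-\alpha\theta)(\sqrt\alpha\theta)^n\big)_{n\ge0}\oplus\big(\sigma(\sqrt\alpha\theta)^n\big)_{n\ge1},\qquad W=\big(\alpha^{-n/2}p_n\big)_{n\ge0}\oplus\big(\alpha^{-n/2}\nu_n/\sigma\big)_{n\ge1}.$$

Then $\langle Y_\theta,Y_{\theta'}\rangle$ equals the limit in (4), and $\langle W,Y_\theta\rangle=A(\theta)$. The limiting Gram matrix of $\mathbf w_o,\mathbf b_1,\dots,\mathbf b_\lambda$ is nonsingular by (9). Comparing Taylor coefficients, the projection of $\tilde{\mathbf w}$ onto $\mathcal K_\lambda+\operatorname{span}\{\mathbf w_o\}$ has limiting squared norm at most $\|W\|^2$. The vectors $\mathbf w$ and $\tilde{\mathbf w}$ are equally far from this subspace, so

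$$\min\{F_\lambda,V_\lambda\}\ge\xi(\alpha)-\|W\|^2.$$

The variables $N$ and $v/\sigma$ are orthonormal, so Bessel's inequality gives $h_U\ge\xi h_G^2+h_V^2/\sigma^2$. We insert this into (3) and use $\int_\tau^\alpha(\mu h_G)^2\ge(s-s(\tau))^2/\alpha$. With $\Lambda(a)=e^{-2a+a^2/\alpha}$, we get

$$\xi(\alpha)\ge\Lambda(s)+\frac{\mu^2}{\sigma^2}\int_0^\alpha h_V^2\,\Lambda(s-s(\tau))\,d\tau.$$

On the other hand, let

$$\Lambda_0(a)=\sum_{n\ge0}\alpha^{-n}\Pi_n(a)^2=e^{-2a}I_0(2a/\sqrt\alpha),$$

where $I_0$ is the modified Bessel function. The Cauchy–Schwarz inequality, applied to each $\nu_n$, gives

$$\|W\|^2\le\Lambda_0(s)+\frac{\mu^2}{\sigma^2}\int_0^\alpha h_V^2\,\Lambda_0(s-s(\tau))\,d\tau.$$

Comparing power series shows that $\Lambda_0(a)<\Lambda(a)$ for $a>0$. Therefore,

$$\min\{F_\lambda,V_\lambda\}\ge B(s)\triangleq e^{-2s}\big[e^{s^2/\alpha}-I_0(2s/\sqrt\alpha)\big]>0.\tag{17}$$

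Finally, suppose that $\Delta\equiv0$, so that $H=0$ and $\nu_n=\sigma^2\pi_n$. By (6) and (14),

$$\mathbf w^T\mathbf b_n\to\sqrt\alpha\,1_{\{n=1\}}+\alpha^{-n/2}(\beta\pi_n-\alpha\pi_{n-1}-\pi_{n+1}).$$

Since $\pi_0=1$, this is the $n$th entry of $\mathbf J$ applied to $(\alpha^{-j/2}\pi_j)_{j\ge1}$, which identifies $\mathbf P_\lambda\mathbf w$. In the iterated limit, $\mathbf P_\lambda^\perp\mathbf w$ is orthogonal to $\mathbf w_o=\mathbf r_*+\mathbf y_*$. Hence, $\xi(\alpha)-V$ is the iterated limit of $\|\mathbf w_o-\mathbf P_\lambda\mathbf w\|^2$. By (6), this equals

$$1-2\pi_1+\sum_{n\ge1}\alpha^{-n}(\beta\pi_n^2-2\pi_n\pi_{n+1})=\Lambda_0(s)+\sigma^2\sum_{n\ge1}\alpha^{-n}\pi_n^2.$$

We collect these results in the following theorem.

**Theorem 2.** *Under Assumptions 1–3,*

$$F_\lambda=\xi(\alpha)-\boldsymbol\omega_\lambda^T\mathbf J_\lambda^{-1}\boldsymbol\omega_\lambda,\qquad F_\infty=\xi_*+V-2H,\qquad F_\infty^+=\xi_*-H^2/V,$$

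*where $H$ is given by (16), and both $F_\lambda$ and $V$ are at least $B(s)>0$. If $\Delta\equiv0$, then $H=0$,*

$$V=\xi(\alpha)-e^{-2s}I_0(2s/\sqrt\alpha)-\sigma^2\sum_{n\ge1}\alpha^{-n}\pi_n^2,\tag{18}$$

*and $\|\mathbf P_\lambda\mathbf w-\sum_{n\le\lambda}\alpha^{-n/2}\pi_n\mathbf b_n\|\to0$ in the iterated limit.*

**Remark 4.1.** When $\Delta\equiv0$, the Krylov component of the filter is described by the tail probabilities of a Poisson law. It depends on $f$ and $\mu$ only through $s$. For NLMS, $s=\mu\alpha$, and (18) tends to $B(s)$ as $\sigma\to0$. Thus, the bound (17) is sharp.

### 4.3. Comparison of the warm and cold starts

We have $\Delta\equiv0$ if $f$ is linear. Integration by parts in $v$ shows the same for every $f$ if the noise is Gaussian. For the nonlinearity (2), direct expansion gives

$$\Delta\equiv-2(1-\delta)\kappa_4,\qquad \kappa_4=E[v^4]-3\sigma^4.$$

Whenever $\Delta\le0$, Theorem 2 yields $F_\infty\ge\xi_*+B(s)$.

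As $\mu\to0$, we have $\xi(\tau)=1+O(\mu)$, $s=O(\mu)$ and $\xi(\alpha)=e^{-2s}+O(\mu^2)$. Therefore,

$$V\le\lim\|\mathbf w\|^2=1-2e^{-s}+\xi(\alpha)=O(\mu^2),$$

and (16) gives

$$F_\infty=\xi_*-2\mu\alpha\theta_*\Delta(0)+O(\mu^2).\tag{19}$$

Every non-Gaussian noise admits an $f$ with $\Delta(0)>0$. To see this, note that $\Delta(0)$ is linear in $f$. For $f(e)=\exp(iae)$, it equals $i\exp(-a^2/2)[\sigma^2a\varphi(a)+\varphi'(a)]$, where $\varphi$ is the characteristic function of $v$. This vanishes for all $a$ only if $v$ is Gaussian. Otherwise, for some $a$ and small $\eta>0$, one of $e\pm\eta\sin(ae)$ and $e\pm\eta\cos(ae)$ satisfies Assumption 2 and has $\Delta(0)>0$. This leads to the following theorem.

**Theorem 3.** *Let Assumptions 1–3 hold.*

*(a) Suppose that $f$ is linear, or the noise is Gaussian, or $f$ is given by (2) and $\kappa_4\ge0$. Then $F_\lambda\ge\xi_*+B(s)$ for every $\mu$ and $\lambda$. Hence, $F_\lambda>F^0_\lambda$ for all large $\lambda$.*

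*(b) Suppose that $f$ is given by (2) with $\delta<1$, and $\kappa_4<0$. Then, for each sufficiently small $\mu$, we have $F_\lambda<\xi_*<F_\lambda^0$ for all large $\lambda$.*

*(c) Some choice of $f$ and $\mu$ gives $F_\infty<\xi_*$ if and only if the noise is non-Gaussian.*

*(d) We always have $F_\lambda^+\le\min\{F_\lambda,F_\lambda^0\}$. If $f$ is given by (2) with $\delta<1$ and $\kappa_4\ne0$, then $F_\infty^+<\xi_*$ for every $\mu$.*

**Remark 4.2.** In Gaussian noise, the weak inequality $F_\infty\ge\xi_*$ also follows from the Bayes optimality of ridge regression. Theorem 2 supplies the exact, strictly positive gap. Parts (b) and (d) show that the NLMF iterate can carry information about $\mathbf w_o$ that the Krylov subspace lacks. The augmented basis retains this information at the cost of one column, which keeps the complexity per iteration at $O(\lambda M)$.

We next show that the later Krylov vectors do not remove the floor.

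## 5. Sparsity beyond the leading directions

Fix $k_M\to\infty$ with $k_M=o(M)$, and define

$$|\mathbf u|_\lambda=\max\big\{\|(\mathbf Q^T\mathbf u)_S\|:\ S\subset\{\lambda+1,\dots,M\},\ |S|\le k_M\big\}.$$

We call $\mathbf u$ *diffuse* if $\lim_\lambda\limsup_MP(|\mathbf u|_\lambda>\eta)=0$ for every $\eta>0$. This property is preserved by finite linear combinations with $O_P(1)$ coefficients. It also passes to vectors that can be approximated arbitrarily well in norm by diffuse vectors. We show in three steps that $\tilde{\mathbf w}$ is diffuse.

*Step 1: Basic diffuse vectors.* For fixed $i$, the vector $\hat{\mathbf R}^i\hat{\mathbf p}$ is diffuse, and so is $\hat{\mathbf R}^i\mathbf r_*$ by (8).

Suppose that, conditionally on data determining $\mathbf Q$, a vector $\mathbf u$ is centered Gaussian with covariance of norm $O_P(1/M)$. Then

$$|\mathbf u|_0^2\le\sqrt{k_M}\,\|\mathbf Q^T\mathbf u\|_4^2=O_P(\sqrt{k_M/M}).$$

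This covers $\hat{\mathbf R}^i\mathbf X^T\mathbf n/M$ for an independent $\mathbf n\sim N(\mathbf 0,\mathbf I_T)$. In Gaussian noise it also covers $\hat{\mathbf R}^i\mathbf y_*$, since $\mathbf y_*\sim N(\mathbf 0,\sigma^2\boldsymbol\Gamma_{\sigma^2}/M)$ given $(\mathbf X,\mathbf d)$.

For other noise laws, consider the event $\{|\hat{\mathbf R}^i\mathbf y_*|_0>\eta\|\mathbf w_o\|\}$. By rotation invariance of $\mathbf X$, the law of $(\hat{\mathbf R},\hat{\mathbf p},\mathbf w_o)$ given $\mathbf v$ depends only on $\|\mathbf v\|$. The event is also invariant under a common scaling of $\mathbf w_o$ and $\mathbf v$. Its conditional probability given both norms is thus a function of $\|\mathbf w_o\|/b$, where $b=\|\mathbf v\|/(\sigma\sqrt T)$, and this function is the same for all noise laws.

Under Assumption 1, $b=1+O_P(M^{-1/2})$. For deterministic sequences $b=1+O(M^{-1/2})$, the laws $N(\mathbf 0,\mathbf I/(Mb^2))$ have bounded mutual Kullback–Leibler divergences and are therefore contiguous. The Gaussian case provides one such sequence along which the probability vanishes. Hence, it vanishes along all of them, and so for every noise law.

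It follows that $\hat{\mathbf R}^i\mathbf w_o$ is diffuse. So is $\hat{\mathbf R}^i\mathbf X^T\mathbf v/M=\hat{\mathbf R}^i\hat{\mathbf p}-\hat{\mathbf R}^{i+1}\mathbf w_o$.

*Step 2: Block approximation.* Split the samples into $L$ consecutive blocks of nearly equal length, and let $[t]$ be the first index in the block of $t$. Let $\operatorname{cl}$ denote projection onto the centered ball of radius $2\sqrt{\max\mathcal I}$. We define

$$\bar{\mathbf w}_{t+1}=\bar{\mathbf w}_t+\frac\mu M\mathbf x_t\,f\big(d_t-\mathbf x_t^T\operatorname{cl}(\bar{\mathbf w}_{[t]})\big),\qquad\bar{\mathbf w}_1=\mathbf 0.$$

For the comparison with (1), we multiply both updates by $\chi_t$, which has no effect with probability tending to one. While $\chi_t=1$, the vector $\mathbf w_t$ lies in the ball. The two error nonlinearities then differ by at most $C\|\mathbf w_t-\bar{\mathbf w}_{[t]}\|+o(1)$ in conditional $L^4$ norm. For $D_t=E\|\mathbf w_t-\bar{\mathbf w}_t\|^2$, this gives

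$$D_{t+1}\le D_t+\frac CM\big(D_t+D_{[t]}+E\|\mathbf w_t-\mathbf w_{[t]}\|^2+o(1)\big).$$

The increments of $\mathbf w_t$ have conditional mean of norm $O(1/M)$ and conditional second moment $O(1/M)$. Hence, $E\|\mathbf w_t-\mathbf w_{[t]}\|^2\le C/L$. Gronwall's inequality yields $\limsup_MD_{T+1}\le C/L$, with $C$ independent of $L$. It thus suffices to show that $\bar{\mathbf w}_{T+1}$ is diffuse for each fixed $L$.

*Step 3: Rotation of the samples.* We use the conditioning method of [14,15]. Let $\mathbf O$ be uniform among the orthogonal $T\times T$ matrices that fix $\mathbf X\mathbf w_o$ and $\mathbf v$. Replacing $\mathbf X$ by $\mathbf O\mathbf X$ preserves the law of the data and leaves $\mathbf d,\hat{\mathbf R},\hat{\mathbf p},\mathbf Q$ unchanged.

Block $j$ now evaluates $\mathbf O\mathbf X\bar{\mathbf w}$, forms a vector $\mathbf a_j\in\mathbb R^T$, and adds $\mathbf X^T\mathbf O^T\mathbf a_j/M$ to $\bar{\mathbf w}$. Let $\mathcal S$ be the subspace on which $\mathbf O$ has been revealed so far, initially $\operatorname{span}\{\mathbf X\mathbf w_o,\mathbf v\}$. The first operation adds $\mathbf X\bar{\mathbf w}$ to $\mathcal S$. Conditionally on the past, the component of $\mathbf O^T\mathbf a_j$ orthogonal to $\mathcal S$ has a uniform direction. We can therefore realize $\mathbf O^T\mathbf a_j$ in $\mathcal S+\operatorname{span}\{\mathbf n_j\}$, with a fresh $\mathbf n_j\sim N(\mathbf 0,\mathbf I_T)$. By induction, $\bar{\mathbf w}_{T+1}$ lies in the span of

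$$\hat{\mathbf R}^{i+1}\mathbf w_o,\qquad\hat{\mathbf R}^i\mathbf X^T\mathbf v/M,\qquad\hat{\mathbf R}^i\mathbf X^T\mathbf n_j/M,\qquad0\le i\le L,\ \ 1\le j\le L.$$

These vectors are diffuse by Step 1. By concentration of quadratic forms, their Gram matrix has a block diagonal limit. Its blocks are moment matrices of the Marchenko–Pastur law weighted by a positive power, and are thus nonsingular. Since $\|\bar{\mathbf w}_{T+1}\|=O_P(1)$, its coefficients are $O_P(1)$. Hence, $\mathbf w$ and $\tilde{\mathbf w}$ are diffuse.

For every $S$ with $|S|\le k_M$,

$$\|(\mathbf Q^T\tilde{\mathbf w})_{S^c}\|^2\ge\|\mathbf P_\lambda^\perp\tilde{\mathbf w}\|^2-|\tilde{\mathbf w}|_\lambda^2,$$

while $S=\{1,\dots,\lambda\}$ attains $\|\mathbf P_\lambda^\perp\tilde{\mathbf w}\|^2$. The same holds for $\mathbf w_o$. Letting $\lambda\to\infty$, we arrive at the following theorem.

**Theorem 4.** *Under Assumptions 1–3, if $k_M\to\infty$ and $k_M=o(M)$, then*

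$$\min_{|S|\le k_M}\|(\mathbf Q^T\tilde{\mathbf w})_{S^c}\|^2\to F_\infty,\qquad\min_{|S|\le k_M}\|(\mathbf Q^T\mathbf w_o)_{S^c}\|^2\to\xi_*.$$

In the next section, we relate the floors to the algorithms themselves.

## 6. Performance after the switch

We now count time from the switch. Let $\mathbf q_1,\dots,\mathbf q_\lambda$ be the orthonormal accelerated directions. In the augmented case they include the normalized $\mathbf P_\lambda^\perp\mathbf w$ as one more direction. With $\hat w_k=\mathbf q_k^T\mathbf w_t$, the reduced-complexity gain of [1, Eq. (12)] is

$$\boldsymbol\Omega_t=\psi\mathbf I+\sum_k(\phi_k-\psi)\mathbf q_k\mathbf q_k^T,\qquad\psi=\frac{1-\gamma}M,\qquad\phi_k=\psi+\frac{\gamma|\hat w_k|}{\sum_l|\hat w_l|+\kappa}.$$

For fixed $\lambda$, $\gamma\in(0,1)$ and $\kappa,\epsilon>0$, we consider

$$\mathbf w_{t+1}=\mathbf w_t+\bar\mu\frac{\bar f(e_t)\,\boldsymbol\Omega_t\mathbf x_t}{\zeta_t+\epsilon},\qquad\zeta_t=\mathbf x_t^T\boldsymbol\Omega_t\mathbf x_t.\tag{20}$$

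Here $\bar f(e)=e$ for KPNLMS, and $\bar f(e)=2e^3/(\zeta_t+e^2)$ for the regularized stable-KPNLMF. In both cases $|\bar f(e)|\le2|e|$.

We condition on the estimation stage and may assume that $\|\mathbf w_o\|\le2$ and $\|\tilde{\mathbf w}_1\|^2\le K$ for a constant $K$. Let $\mathbf a_t$ have entries $a_k=\mathbf q_k^T\tilde{\mathbf w}_t$, and let $\mathbf u_t$ be the component of $\tilde{\mathbf w}_t$ orthogonal to the $\mathbf q_k$. Then $\|\mathbf u_1\|^2$ converges to the corresponding floor. We take $n=o(M)$ iterations and a bounded $\bar\mu$.

The increment of $\mathbf u_t$ has conditional mean of norm at most $C(1+\|\tilde{\mathbf w}_t\|)/M$, and conditional second moment at most $C(1+\|\tilde{\mathbf w}_t\|^2)/M$. Let $t^*\le n+1$ be a stopping time with $E\sum_{t<t^*}\|\tilde{\mathbf w}_t\|^2\le Cn$. Doob's inequality gives

$$E\max_{t\le t^*}\|\mathbf u_t-\mathbf u_1\|^2\le C(n/M+n^2/M^2)\to0.\tag{21}$$

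For a lower bound, we stop when $\sum_{j\le t}\|\tilde{\mathbf w}_j\|^2$ first exceeds $Kn$. If this happens by time $n$, the average squared deviation exceeds $K\ge\|\mathbf u_1\|^2$. Otherwise, (21) applies throughout. In both cases,

$$\frac1n\sum_{t\le n}\|\tilde{\mathbf w}_t\|^2\ge\|\mathbf u_1\|^2-o_P(1).\tag{22}$$

For the matching upper bound, write $z_k=\mathbf q_k^T\mathbf x_t$ and $e_t=z_ka_k+r$. Reversing the sign of $z_k$ changes neither $r$ nor $\zeta_t$. Hence, the increment $\partial_k$ of $\hat w_k$ has conditional mean $\bar\mu\phi_kc_ka_k$. Here $c_k$ is the expectation of $z_k^2/(\zeta_t+\epsilon)$ times the average slope of $\bar f$ on the interval with endpoints $r\pm z_ka_k$.

This slope is at least $r^2/(\zeta_t+r^2)$. Indeed, the stable nonlinearity satisfies $\bar f'(e)\ge2e^2/(\zeta_t+e^2)$, and $|e|\ge|r|$ on half of the interval. Now $E\zeta_t\le1$, and $r$ is the sum of $v_t$ and an independent symmetric variable, so $P(|r|\ge c)\ge c$ for some $c>0$. It follows that $c_k\ge c$ uniformly. We also have $E\partial_k^2\le C\bar\mu^2\phi_k^2(1+\|\tilde{\mathbf w}_t\|^2)$.

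We use a potential derived from the hyperbolic entropy of [16]:

$$U_k(y)=\sqrt{y^2+M^{-2}}-(\mathbf q_k^T\mathbf w_o)\operatorname{arsinh}(My).$$

It is bounded below by $-C\log M$, and $U_k'(\hat w_k)=-a_k/m_k$ with $m_k=\sqrt{\hat w_k^2+M^{-2}}$. The gains satisfy

$$\frac{c\,m_k}{1+\|\mathbf a_t\|}\le\phi_k\le\min\{1,Cm_k\}.$$

The first-order Taylor remainder of $U_k$ is at most $C\partial_k^2(m_k^{-1}+m_k^{-2}\log M)$. For the square root, it is at most $\partial_k^2/(2m_k)$. For the second term, we bound the second derivative when $|\partial_k|\le m_k/2$, and otherwise use that $\operatorname{arsinh}(My)$ changes by at most $2\log M+2|\partial_k|$.

Consequently, the first-order drift of $\sum_kU_k$ is at most $-c\bar\mu\|\mathbf a_t\|^2/(1+\|\mathbf a_t\|)$. The first-order drift of $\|\mathbf a_t\|^2$ is $-2\bar\mu\sum_k\phi_kc_ka_k^2\le0$. When $\|\mathbf a_t\|$ exceeds a large constant, the index of the largest $|a_k|$ has $\phi_k\ge c$, so this drift is at most $-c\bar\mu\|\mathbf a_t\|^2$. Hence, $\mathcal L_t=\sum_kU_k(\hat w_k)+\|\mathbf a_t\|^2$ satisfies

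$$E[\mathcal L_{t+1}-\mathcal L_t\mid\text{past}]\le-c\bar\mu\|\mathbf a_t\|^2+C\bar\mu^2(1+\|\mathbf a_t\|^2+\|\mathbf u_t\|^2)\log M.$$

Suppose that $\bar\mu\log M\to0$ and $n\bar\mu/\log M\to\infty$. We stop when $\|\mathbf u_t-\mathbf u_1\|>1$, or at time $n+1$. Since $\mathcal L_1\le C\log M$, summing gives

$$E\sum_{t<t^*}\|\mathbf a_t\|^2\le C(\bar\mu^{-1}+n\bar\mu)\log M=o(n).$$

By (21), early stopping has vanishing probability and $\mathbf u_t$ stays within $o_P(1)$ of $\mathbf u_1$. Together with (22), this proves the following theorem.

**Theorem 5.** *Under Assumptions 1–3, run (20) for $n=o(M)$ iterations with a bounded step size. Let $F$ be $F_\lambda$, $F^0_\lambda$ or $F^+_\lambda$, according to the start and the basis. Then the average of $\|\tilde{\mathbf w}_t\|^2$ over these iterations is at least $F-o_P(1)$. If $\bar\mu\log M\to0$ and $n\bar\mu/\log M\to\infty$, the average converges to $F$.*

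**Remark 6.1.** For example, $n\approx\sqrt M$ and $\bar\mu=M^{-1/4}$ suffice. The theorem does not cover the unstabilized cubic update after the switch, although Theorems 1–4 cover it during the estimation stage.

## 7. Numerical examples

The values below are evaluations of the limit formulas, not simulations. We take $\alpha=2$ and $\sigma^2=10^{-3}$, matching the block length and SNR of the second example in [1], and use NLMS during the estimation stage. Then $\xi_*=-30.0$ dB. By (9), the cold floors for $\lambda=5$, $7$ and $10$ are $-17.8$, $-23.1$ and $-28.3$ dB. Table 1 lists the warm floors from Theorem 2.

**Table 1.** Squared deviation at the switch and warm floor.

| $\mu$ | $\xi(\alpha)$ | $F_\infty$ | $F_\infty/\xi_*$ |
|---|---|---|---|
| 0.1 | −1.7 dB | −29.7 dB | 0.3 dB |
| 0.5 | −6.5 dB | −19.1 dB | 10.9 dB |
| 1 | −8.7 dB | −12.3 dB | 17.7 dB |

The penalty is small at $\mu=0.1$, the step size used in that example. Among the three step sizes, the one with the smallest deviation at the switch leaves the highest floor. For $\mu=1$, no $o(M)$ basis vectors bring the warm start below $-12.3$ dB, whereas seven vectors bring the cold start to $-23.1$ dB.

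## 8. Conclusion

For long filters with independent white Gaussian regressors, we have determined which part of the deviation the Krylov basis captures. Adapting during the estimation stage creates a component that this basis does not sparsify. With a linear error or Gaussian noise, the component only raises the limiting floor. With the mean-fourth objective, it carries information when the fourth cumulant of the noise is nonzero. Adding the adapted vector to the basis gives a floor no higher than that of either start. Colored regressors and tapped delay lines are not covered by our analysis.
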